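# Exact Log-Concave Maximum Likelihood Estimation for Almost All Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logarithm of the log-concave maximum likelihood estimate is piecewise linear. Its values can be transcendental, and approximating them does not reveal which linear pieces coincide. We prove a gap theorem that certifies such coincidences from approximate values of the maximal likelihood. For rational data points, this gives an algorithm that returns the exact subdivision and an $\alpha$-certified height vector. The algorithm never errs, and it stops precisely when the subdivision is locally constant in the weights. In each fixed dimension, its expected running time is polynomial for every point configuration and random weights of bounded density, including exponentially small perturbations of given weights. For unweighted samples we prove polynomial time with high probability in two cases: $n$ independent points from bounded densities on an interval, recorded to at least $4\log_2 n$ binary digits, and sufficiently large samples from a finite set in any fixed dimension. No conjecture from transcendence theory is used.

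## 1 Introduction

Shape constraints make it possible to estimate a density without choosing a tuning parameter, and log-concavity is among the most useful of them. Given points $X=(x_1,\dots,x_n)$ in $\mathbb R^d$ and positive weights $w$ of sum one, the log-concave *maximum likelihood estimate (MLE)* maximizes $\sum_i w_i\log f(x_i)$ over all log-concave densities $f$. Its logarithm is a tent function, whose regions of linearity subdivide $\operatorname{conv}(X)$ [6, 15].

Existing algorithms approximate the MLE [1, 5, 6]. In particular, Axelrod et al. [1] reach likelihood error $\varepsilon$ in time polynomial in $n$, $d$ and $1/\varepsilon$. The univariate active set method [8] is finite if its transcendental subproblems are solved exactly. Grosdos, Heaton, Kubjas, Kuznetsova, Scholten and Sorea [10] began the study of exact solutions with the following question.

**Example 1.1.** For a sample of 14 points in the plane, the package `LogConcDEAD` reports seven linear pieces at one tolerance and four at another [10, Example 1.1]. How can the true number be determined?

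Enough digits will show that two pieces differ. The difficulty is to prove that two pieces are equal, since the separation bounds for algebraic numbers do not apply to the heights. The method of [10] certifies a critical point for a prescribed subdivision. When a cell contains more than $d+1$ data points, this alone does not establish optimality, because incorrect subdivisions can have concave critical points too [10, Example 2.8]. For rational data the question is decidable under Schanuel's conjecture, by the theorem of Macintyre and Wilkie [13], but that route gives no polynomial time bound.

This paper answers the question unconditionally for all *stable* weights, meaning those near which the subdivision is constant. There are three steps.

First, we show that a nonzero bend of the tent function, however small, forces a change of definite size in the maximal likelihood when the weights are moved in a suitable direction (Theorem 3.1). Exact equalities between heights therefore follow from numerical inequalities. This leads to our main result, Theorem 3.5: in fixed dimension, if the subdivision is constant within distance $\delta$ of $w$ and all weights are at least $\delta$, then it can be computed in time polynomial in the bit size of $X$ and $\log(1/\delta)$.

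Second, we bound the running time for random data in fixed dimension. It is polynomial in expectation for every $X$ and randomly perturbed weights (Theorem 4.1). It is polynomial with high probability for large unweighted samples from a finite set (Theorem 4.2), and for unweighted samples on the line whose distributions have small atoms (Theorem 4.3). We do not prove such a bound for unweighted samples from a continuous distribution when $d\ge2$; see Conjecture 5.2.

Third, we certify the heights. For uniform weights in fixed dimension, $O(\log n)$ correct digits suffice for Smale's $\alpha$-test once the subdivision is known, whatever the configuration (Theorem 5.1).

The closest result known to us concerns another estimator. Polyanskiy and Sellke [14] certify the number of atoms of the nonparametric MLE for univariate Gaussian mixtures in almost surely finite time; see also [12]. Nondegeneracy of convex programs under almost every linear perturbation is known in qualitative form [4, 7]. Our use of Cramer's rule comes from linear programming [11], and the threshold argument in Section 4.1 follows ideas from smoothed analysis [2, 16].

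## 2 Geometry of the optimal tent function

The dimension $d$ is fixed, and the degrees of all polynomial bounds may depend on it. The configuration $X$ consists of $n$ distinct points of $\mathbb Z^d\cap[-2^L,2^L]^d$, with $L\ge1$, whose convex hull $P$ has dimension $d$. Rational points can be rescaled to this form. The Lebesgue volume of $P$ lies between $1/d!$ and $2^{d(L+1)}$.

We write $W$ for the open simplex of weights and $\omega=\min_i w_i$. Running times count bit operations. Real weights are accessed through rational approximations of any requested precision.

**Definition 2.1.** For $y\in\mathbb R^n$, the *tent function* $h_{X,y}$ is the least concave function on $P$ with $h_{X,y}(x_i)\ge y_i$ for all $i$. The vector $y$ is *relevant* if equality holds for all $i$. The maximal $d$-dimensional polytopes on which $h_{X,y}$ is affine are its *cells*. They form its *subdivision*.

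Set
$$\Phi(y)=\int_P e^{h_{X,y}},\qquad S_w(y)=w\cdot y-\Phi(y),\qquad \psi(w)=\max_{y\in\mathbb R^n} S_w(y).$$
We use the following facts from [6] and [15, Section 2]. The function $\Phi$ is convex. For $w\in W$, the maximizer $y(w)$ exists, is unique and is relevant. Its tent function $h_w$ satisfies $\int_Pe^{h_w}=1$, and $e^{h_w}$ is the MLE.

We denote the subdivision of $h_w$ by $\Delta(w)$. Evaluating $S_{w'}$ at $y(w)$ gives
$$\psi(w')\ge\psi(w)+(w'-w)\cdot y(w).\tag{2.1}$$

**Definition 2.2.** The *margin* $\delta(w)$ is the supremum of all $r\in[0,\omega]$ such that $\Delta(w')=\Delta(w)$ whenever $w'\in W$ and $\|w'-w\|_\infty<r$. We call $w$ *stable* if $\delta(w)>0$.

**Example 2.3.** Let $X=(-1,0,1)$, $a=(-1,2,-1)$ and $w=(\frac14,\frac12,\frac14)+sa$. The relevant vectors form the half-space $a\cdot y\ge0$. On this half-space, the gradient of $S_w$ at the constant vector $-\log2$ is $sa$. Hence the uniform density is optimal exactly when $s\le0$. For $s>0$, symmetry forces two cells. The only unstable weight vector on this line is the one with $s=0$.

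By a *simplex* we mean a set $\sigma$ of $d+1$ affinely independent data points, or its convex hull. Let $\ell_{\sigma,y}$ be the affine function interpolating $y$ on $\sigma$.

**Definition 2.4.** For a data point $x_i$ that is not a vertex of $\sigma$, the *test vector* $a(\sigma,i)$ is given by
$$a(\sigma,i)\cdot y=d!\operatorname{vol}(\sigma)\,\bigl(\ell_{\sigma,y}(x_i)-y_i\bigr).$$

There are at most $n^{d+2}$ test vectors. Each is an *affine dependency*, that is, $\sum_j a_j=0$ and $\sum_j a_jx_j=0$. By Cramer's rule its entries are integers, and its $\ell^1$-norm is at most
$$A=(d+2)\,d!\operatorname{vol}(P).$$

For $\Delta=\Delta(w)$, let $V_\Delta\subseteq\mathbb R^n$ be defined by the equations $a(\sigma,i)\cdot g=0$, where $\sigma$ and $x_i$ lie in a common cell. We identify its elements with the continuous functions on $P$ that are affine on each cell. Let $K_\Delta\subseteq V_\Delta$ be the cone defined by the inequalities $a(\sigma,i)\cdot g\ge0$, where $\sigma$ lies in a cell and $x_i$ lies outside that cell.

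**Lemma 2.5.** *Let $y=y(w)$, $h=h_w$ and $\Delta=\Delta(w)$.*

1. *A simplex $\sigma$ lies in a cell if and only if $a(\sigma,i)\cdot y\ge0$ for all $i$. That cell is the convex hull of $\sigma$ and the points $x_i$ with $a(\sigma,i)\cdot y=0$.*
2. *Every $g\in K_\Delta$, viewed as a function, equals $h_{X,g}$.*
3. *The score equations $w\cdot g=\int_Pge^h$ hold for all $g\in V_\Delta$.*

*Proof.* If the inequalities in (1) hold, then $\ell_{\sigma,y}\ge h$ on $P$, and concavity gives equality on $\sigma$. Conversely, the affine function of a cell dominates $h$, with equality exactly on the cell. Since $y$ is relevant, this proves (1).

For $g\in K_\Delta$, the affine function on each cell dominates $g$ at all data points, and hence on all cells. Thus $g$ is concave. It is the least concave interpolant because the vertices of the cells are data points. This proves (2).

The inequalities defining $K_\Delta$ are strict at $y$. So for $g\in V_\Delta$ and small $|s|$ we have $\Phi(y+sg)=\int_Pe^{h+sg}$. Differentiating $S_w(y+sg)$ at $s=0$ proves (3). ∎

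The next lemma is a weighted form of [1, Lemma 2].

**Lemma 2.6.** *Put $D=((d+1)/\omega)^2$. Then $\max h_w-\min h_w\le D$, and on $P$ we have*
$$-D\le h_w+\log\operatorname{vol}(P)\le1+d\log(1+D).$$
*The maps $w\mapsto y(w)$ and $\psi$ are continuous on $W$.*

*Proof.* Let $M=\max h_w$ and $R=M-\min h_w$. Shrink $P$ by the factor $1/(1+R)$ towards a maximizer of $h_w$. On the resulting set $h_w\ge M-1$. Since $e^{h_w}$ has integral one,
$$0\le M+\log\operatorname{vol}(P)\le1+d\log(1+R).$$
The minimum of $h_w$ is attained at a data point. Comparison with the uniform density therefore gives $-\log\operatorname{vol}(P)\le w\cdot y(w)\le M-\omega R$. Hence $\omega R\le1+d\sqrt R$, so $R\le D$. Continuity follows from local boundedness and uniqueness of the maximizer. ∎

We use the ellipsoid method in the following form [11, Section 4.3]. Suppose that a convex function on a rational polytope has a known bound of polynomial bit length and can be evaluated to $N$ digits in polynomial time. Then a rational point whose value is within $2^{-N}$ of the minimum can be found in polynomial time.

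**Lemma 2.7.** *If $\omega\ge2^{-N}$, then $\psi(w)$ can be computed to within $2^{-N}$ in time polynomial in $n$, $L$ and $N$.*

*Proof.* Lemma 2.6 places $y(w)$ in a box $Q=[-R_1,R_2]^n$, where $R_1$ has polynomial bit length and $R_2=O(N)$. Rounding $w$ to polynomially many digits changes $S_w$ on $Q$ by less than $2^{-N-1}$. It remains to evaluate $\Phi$ at a rational point $y\in Q$.

In fixed dimension, the upper hull of the points $(x_i,y_i)$ can be triangulated in polynomial time. The integral over a simplex $\sigma$ is $d!\operatorname{vol}(\sigma)$ times the divided difference of $\exp$ at its heights. Even when heights coincide, this is a combination of the $e^{y_i}$ with rational coefficients of polynomial bit length. Since $y_i\le R_2$, these exponentials can be approximated to any absolute precision in polynomial time. ∎

## 3 Certifying the optimal subdivision

### 3.1 A gap theorem

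By Lemma 2.5, the subdivision is determined by the signs of the numbers $a\cdot y(w)$. We have no lower bound for these numbers when they are nonzero. The following theorem takes the place of such a bound. Put $B=A^{n-1}$.

**Theorem 3.1.** *Let $a\in\mathbb Z^n$ be an affine dependency, let $t>0$, and let $w,\,w+ta\in W$. If $a\cdot y(w)>0$, then*
$$\psi(w+ta)-\psi(w)>\frac{t^2}{2B^2}.$$

The right-hand side is independent of both $w$ and the size of $a\cdot y(w)$.

**Example 3.2.** In Example 2.3 with $s<0$, we have $\psi(w\pm ta)=\psi(w)$ for small $t$. Checking these equalities up to an error of $t^2/(2B^2)$ already proves $a\cdot y(w)=0$. This certifies that there is exactly one cell.

*Proof of Theorem 3.1.* Write $y=y(w)$, $h=h_w$ and $\Delta=\Delta(w)$. Fix a simplex $\sigma$ in a cell, and let $K^0$ consist of the elements of $K_\Delta$ that vanish on $\sigma$. All these elements are nonpositive, so $K^0$ is a pointed polyhedral cone.

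The cone $K^0$ contains $y-\ell_{\sigma,y}$, on which $a$ is positive. Hence $a$ is positive on some extreme ray. The line spanned by this ray is cut out by $n-1$ independent equations whose rows are test vectors or unit vectors. By Cramer's rule and Hadamard's inequality, the ray has an integer generator $g$ with entries of absolute value at most $B$. Thus
$$g\in K_\Delta,\qquad -B\le g\le0\ \text{ on }P,\qquad a\cdot g\ge1.$$

For every $s\ge0$ we have $y+sg\in K_\Delta$, no matter how small the bends of $h$ are. Parts (2) and (3) of Lemma 2.5 give
$$S_{w+ta}(y+sg)-\psi(w)=t\,a\cdot y+ts\,a\cdot g-\int_Pe^h\bigl(e^{sg}-1-sg\bigr).$$
Since $e^u-1-u\le u^2/2$ for $u\le0$, the right-hand side exceeds $ts-s^2B^2/2$. Take $s=t/B^2$. ∎

Call a test vector $a$ *$t$-steady* at $w$ if $w\pm ta\in W$ and the sign of $a\cdot y(w+sa)$, taken in $\{-,0,+\}$, is constant for $|s|\le t$.

**Corollary 3.3.** *Let $a$ be a test vector with $w\pm ta\in W$. Put $\eta=t^2/(2B^2)$ and $G_\pm=\psi(w\pm ta)-\psi(w)$.*

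1. *If $G_+<\eta$ and $G_-<\eta$, then $a\cdot y(w)=0$.*
2. *If $G_-<0$, then $a\cdot y(w)>0$.*
3. *Suppose $a$ is $t$-steady at $w$. If $a\cdot y(w)=0$, then $G_+=G_-=0$. If $a\cdot y(w)>0$, then $G_-<-\eta$.*

*Proof.* For (1), apply Theorem 3.1 to $a$ and $-a$. For (2), inequality (2.1) gives $G_-\ge-t\,a\cdot y(w)$. For the first part of (3), apply (2.1) in both directions between $w$ and $w\pm ta$. For the second, apply Theorem 3.1 at $w-ta$. ∎

### 3.2 A procedure for finding the cells

**Algorithm 1: Certified subdivision.** The input is $(X,w)$. For $N=1,2,\dots$, perform the following round with $t=2^{-N}$ and $\eta=t^2/(2B^2)$.

1. Read the weights to within $t$. If an approximate weight is below $3At$, go to the next round.
2. For every test vector, compute approximations $\widetilde G_\pm$ of $G_\pm$ with error at most $\eta/4$.
3. Label the vector *zero* if $\widetilde G_+\le\eta/2$ and $\widetilde G_-\le\eta/2$. Label it *positive* if $\widetilde G_-\le-\eta/2$.
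4. For each simplex $\sigma$ all of whose test vectors are labelled, record the convex hull of $\sigma$ and the points $x_i$ for which $a(\sigma,i)$ is labelled zero.
5. If the distinct recorded polytopes have total volume $\operatorname{vol}(P)$, return them and stop.

**Lemma 3.4.** *Round $N$ takes time polynomial in $n$, $L$ and $N$, and records only cells of $\Delta(w)$. It stops the algorithm if $\omega\ge4At$ and every $a(\sigma,i)$ with $\sigma$ in a cell of $\Delta(w)$ is $t$-steady at $w$.*

*Proof.* If step 1 is passed, then $\omega\ge2At$. So all entries of $w\pm ta$ are at least $t$, and Lemma 2.7 applies. The required precision is $O(N+nL)$ digits. Convex hulls and their volumes can be computed exactly in polynomial time because $d$ is fixed.

A zero label implies $G_\pm\le3\eta/4$, and a positive label implies $G_-\le-\eta/4$. The labels are therefore correct by Corollary 3.3, and the recorded polytopes are cells by Lemma 2.5.

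Under the last hypothesis, step 1 is passed. By Corollary 3.3(3), every test vector of a simplex in a cell receives a label. Hence all cells are recorded. ∎

**Theorem 3.5.** *Fix $d$. Algorithm 1 stops if and only if $w$ is stable. It then returns $\Delta(w)$ in time polynomial in $n$, $L$ and $\log(1/\delta(w))$.*

*Proof.* A family of distinct cells of total volume $\operatorname{vol}(P)$ contains every cell, so any output is correct. The labels rest on finitely many strict inequalities between values of the continuous function $\psi$. These remain true near $w$, where they certify the same cells. Thus stopping implies stability.

Conversely, let $t\le\delta(w)/(4A)$. Then $\omega\ge4At$, and $\Delta(w+sa)=\Delta(w)$ for every test vector $a$ and $|s|\le t$. When $\sigma$ lies in a cell, the subdivision determines the sign of $a(\sigma,i)\cdot y$. So these test vectors are $t$-steady, and the algorithm stops by round $\lceil\log_2(4A/\delta(w))\rceil$. ∎

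At an unstable $w$, no approximation of the weights determines the subdivision. The stopping condition is therefore best possible for algorithms that access the weights only through approximations.

## 4 Running time for random data

Adding (2.1) to the same inequality with $w$ and $w'$ exchanged shows that $s\mapsto a\cdot y(w+sa)$ is nondecreasing. Its sign changes at no more than two values of $s$. Let $E_a$ be the set of $w$ such that $w\pm ta\in W$ and $a$ is not $t$-steady at $w$. We obtain:

> (∗) On every line $s\mapsto w+sa$, the set $E_a$ is covered by two $s$-intervals of length $2t$.

This allows a union bound over the polynomially many test vectors, although there can be exponentially many subdivisions.

### 4.1 Random weights

**Theorem 4.1.** *Fix $d$ and let $X$ be arbitrary. Let $w$ have density at most $\phi$ with respect to the uniform distribution on $W$. The probability that Algorithm 1 has not stopped after round $N$ is at most*
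$$6\,\phi\,n^{d+3}A\,2^{-N}.$$
*In particular, $w$ is almost surely stable, and the expected running time is polynomial in $n$, $L$ and $\log\phi$.*

*Proof.* It suffices to prove the probability bound for the uniform distribution. In that case $\Pr(w_i\le s)\le ns$, so $\Pr(\omega<4At)\le4n^2At$.

Consider $E_a'=\{w\in W:w-4ta\notin W\}$. On each chord of $W$ parallel to $a$, this set is an $s$-interval of length $4t$ or the whole chord. By (∗) and Fubini's theorem,
$$\Pr(E_a)\le\Pr(E_a')\le\sum_{i:\,a_i>0}\Pr(w_i\le4ta_i)\le2nAt.$$
Summing over the test vectors and applying Lemma 3.4 gives the bound. Each round has polynomial cost and the number of rounds has a geometric tail, which gives the expected running time. ∎

For example, take any weight vector $w_0$ and put $w=(1-\varepsilon)w_0+\varepsilon u$ with $u$ uniform on $W$. Then $\phi=\varepsilon^{1-n}$, so the expected time is polynomial in $n$, $L$ and $\log(1/\varepsilon)$.

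### 4.2 Unweighted samples from a finite set

Rounded observations take values in a finite set, and their weights are the observed frequencies.

**Theorem 4.2.** *Fix $d$. Draw $m$ independent observations from a distribution $(p_i)$ on $X$ with all $p_i\ge p_0>0$, and let $c$ be the vector of counts. With probability at least*
$$1-\frac{C\,n^{d+2}A}{\sqrt{mp_0}},$$
*where $C$ is an absolute constant, all counts are positive and Algorithm 1 returns $\Delta(c/m)$ in time polynomial in $n$, $L$ and $\log m$.*

*Proof.* Some count vanishes with probability at most $ne^{-mp_0}\le n/\sqrt{mp_0}$. Otherwise $\omega\ge4At$ in round $N=\lceil\log_2(4Am)\rceil$. By Lemma 3.4, it suffices to show that $\Pr(c/m\in E_a)=O(A/\sqrt{mp_0})$ for each test vector.

Let $\pi$ be the probability mass function of $c$, extended by zero to $\mathbb Z^n$. Since $2t<1/m$, property (∗) shows that each coset of $\mathbb Za$ has at most two points in $mE_a$. The total variation of a finitely supported nonnegative sequence is at least twice its maximum. Hence
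$$\Pr(c/m\in E_a)\le\sum_{c\in\mathbb Z^n}|\pi(c+a)-\pi(c)|.$$
The vector $a$ is a sum of at most $A/2$ vectors $e_i-e_j$. By the triangle inequality, it is enough to bound the right-hand side by $O(1/\sqrt{mp_0})$ when $a=e_i-e_j$.

Given the other counts, $c_i$ is binomial with parameters $r=c_i+c_j$ and $q=p_i/(p_i+p_j)$. This distribution is unimodal, and its largest atom is $O\bigl(((r+1)q(1-q))^{-1/2}\bigr)$. The sum is twice the expectation of that atom. Since $\mathbb E[1/(r+1)]\le1/(m(p_i+p_j))$, Jensen's inequality bounds it by a constant times
$$\sqrt{\frac{p_i+p_j}{mp_ip_j}}\le\sqrt{\frac2{mp_0}}.\qquad ∎$$

### 4.3 Unweighted samples in one dimension

Now the weights are exactly $\bar w=(1/n,\dots,1/n)$ and only the points are random. Property (∗) no longer suffices, so we move a data point instead of the weights.

**Theorem 4.3.** *Let $d=1$ and $n\ge4$. Let $x_1,\dots,x_n$ be independent random integers in $[-2^L,2^L]$, none of which takes any value with probability greater than $p$. With probability at least $1-n^3p$, the points are distinct and $\delta(\bar w)\ge2^{-\mathrm{poly}(n,L)}$. Algorithm 1 then finds the exact subdivision in time polynomial in $n$ and $L$.*

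For observations with densities at most $\phi$ on $[0,1]$, truncated to $L\ge4\log_2n$ binary digits, the failure probability is at most $\phi/n$.

The *bend* of a piecewise linear function at a point is its left slope minus its right slope. We need a quantitative form of the classical sign pattern of inverse Jacobi matrices [9].

**Lemma 4.4.** *Let $z_1<\dots<z_m$ be integers in $[-2^L,2^L]$ with $3\le m\le n$, and let $\lambda_1,\dots,\lambda_m$ be their hat functions on $[z_1,z_m]$. Let $\rho$ be a function with $\epsilon\le\rho\le1/\epsilon$, and put $H_{il}=\int\lambda_i\lambda_l\rho$. Let $b\cdot g$ be the bend of $\sum_i g_i\lambda_i$ at an interior node $z_j$, and put $k=H^{-1}b$. Then $\|H^{-1}\|\le6/\epsilon$, and for all $i$,*
$$\Gamma^{-1}\le(-1)^{i-j}k_i\le\Gamma,\qquad\text{where }\ \Gamma=(2^{L+4}/\epsilon^2)^{n+1}.$$

*Proof.* The matrix $H$ is tridiagonal with $H_{i,i+1}\ge\epsilon/6$. Its eigenvalues lie between $\epsilon/6$ and $\Lambda=2^{L+1}/\epsilon$. Put $E=\operatorname{diag}((-1)^i)$ and $T=I-EHE/\Lambda$. Then $T$ is entrywise nonnegative with spectrum in $[0,1)$, and $T_{i,i+1}\ge q:=\epsilon^2/2^{L+4}$. Therefore every entry of
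$$EH^{-1}E=\Lambda^{-1}\sum_{r\ge0}T^r$$
is at least $q^n$. The claim follows from $(-1)^{i-j}b_i\ge0$, $b_j\ge2^{-L}\ge q$ and $\|b\|_1\le4$. ∎

*Proof of Theorem 4.3.* Let $\delta\le1/(2n)$ be a number of the form $2^{-\mathrm{poly}(n,L)}$, small enough for the estimates below. If $\|w-\bar w\|_\infty\le\delta$, then $h_w$ has oscillation at most $16n^2$ by Lemma 2.6. Hence $\epsilon\le e^{h_w}\le1/\epsilon$ for $\epsilon=\exp(-16n^2-L-1)$. With this choice, $\log\Gamma$ is polynomial in $n$ and $L$.

For an index set $J$ containing the two extreme points, let $V_J$ be the space of continuous piecewise linear functions on $P$ with nodes $x_i$, $i\in J$.

*Step 1: reduction to a claim about one point.* Suppose the points are distinct and $\delta(\bar w)<\delta$. Then there is a $w$ with $\|w-\bar w\|_\infty<\delta$ at which $\Delta$ is not locally constant. Choose weights converging to $w$ with a common subdivision different from $\Delta(w)$, and let $J$ index its vertices. By continuity, for some non-extreme $j\in J$,
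$$h_w\in V_J,\qquad h_w\text{ has zero bend at }x_j,\qquad \sum_iw_ig(x_i)=\int_Pge^{h_w}\ \text{ for all }g\in V_J.\tag{4.1}$$
Since $n\ge4$, there is also an index $l$ of one of two types:

- (I) $l\notin J$, and every point strictly between $x_j$ and $x_l$ has its index in $J$;
- (II) $J=\{1,\dots,n\}$, and $x_l$ is an extreme point not adjacent to $x_j$.

Call $X$ *critical for $(j,l)$* if (4.1) and one of these conditions hold for some $J\ni j$ and some $w$ within $\delta$ of $\bar w$, with $x_j$ non-extreme.

Fix all points except $x_l$. They cut the line into $n$ open intervals. We claim that each interval contains at most one integer position of $x_l$ for which $X$ is critical for $(j,l)$. This proves the theorem, because the probability of a tie or a critical pair is then at most $\binom n2p+n^2(n-1)p\le n^3p$.

Suppose that two positions $z\ne z'$ in one interval are critical, with weights $w,w'$ and tent functions $h,h'$. On the common domain put $\rho=\int_0^1e^{h+s(h'-h)}\,ds$. Then $\epsilon\le\rho\le1/\epsilon$ and $e^{h'}-e^h=\rho\,(h'-h)$.

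*Step 2: bounded intervals.* Both positions are of type (I), possibly with different sets $J$. By reflection, assume $x_j<z$. Let $V$ be the space of continuous piecewise linear functions whose nodes are the $n-1$ fixed points, with inner product $\langle f,g\rangle=\int_Pfg\rho$. Let $K\subseteq V$ be the cone of functions with nonnegative bend at every interior node outside $[x_j,z)$. It contains $h$ and $h'$.

Define $r\in V$ by
$$\langle r,g\rangle=\sum_iw_ig(x_i)-\int_Pge^h\qquad(g\in V).$$
This is nonpositive for concave $g$, because $h$ is optimal and $h+sg$ is a tent function for $s\ge0$. It vanishes on $V_J$ by (4.1). Every element of $K$ is a concave function in $V$ plus an element of $V_J$, so $\langle r,g-h\rangle\le0$ for all $g\in K$. Thus $h$ is the point of $K$ nearest to $h+r$.

Define $r'$ in the same way, and put $f=(h'+r')-(h+r)$. The integrals cancel in $\langle f,g\rangle$, leaving
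$$\Bigl|\langle f,g\rangle-\tfrac1n\bigl(g(z')-g(z)\bigr)\Bigr|\le2n\delta\|g\|_\infty.\tag{4.2}$$

The nearest point map of a polyhedral cone is continuous and piecewise linear. On each piece it is the orthogonal projection onto the span of a face. The spans of the faces of $K$ are spaces $V_I$, where $I$ contains all nodes in $[x_j,z)$. Following the segment from $h+r$ to $h'+r'$, we find that $h'-h$ is a convex combination of the projections of $f$ onto such spaces.

The bend at $x_j$ of the projection onto $V_I$ is $\langle f,k_I\rangle$, where $k_I\in V_I$ has the nodal values given by Lemma 4.4. These values alternate in sign, and all the sets $I$ have the same nodes in $[x_j,z)$. So the slope of $k_I$ between $z$ and $z'$ has a sign independent of $I$. Its absolute value is at least $2^{-L}/\Gamma$.

If $\delta<2^{-L-1}(n\Gamma)^{-2}$, then (4.2) shows that all the numbers $\langle f,k_I\rangle$ are nonzero and have the same sign. Hence $h'-h$ has nonzero bend at $x_j$, contradicting (4.1).

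*Step 3: unbounded intervals.* Both positions are of type (II). Reflect and relabel so that the moving point is $x_1$, the fixed points are $x_2<\dots<x_n$, and $x_1<x_2$. Then $3\le j\le n-1$. Write $u\approx u'$ if $|u-u'|\le2^{\mathrm{poly}(n,L)}\delta$, with a polynomial independent of $\delta$.

Apply Lemma 4.4 on $[x_2,x_n]$, and put $v=H(h'-h)$, so that $v_i=\int_{x_2}^{x_n}\lambda_i(e^{h'}-e^h)$. The score equations give $|v_i|\le2\delta$ for $i\ge3$. Also $k\cdot v=b\cdot(h'-h)=0$. The bounds on $k$ give $v_2\approx0$, and the bound on $H^{-1}$ then gives $h(x_2)\approx h'(x_2)$.

Put $\ell=x_2-x_1$ and $\theta=h(x_1)-h(x_2)$. The contributions of the first interval to the score equations at $x_1$ and $x_2$ are
$$I_1=\ell e^{h(x_2)}\int_0^1se^{\theta s}\,ds,\qquad I_2=\ell e^{h(x_2)}\int_0^1(1-s)e^{\theta s}\,ds.$$
These two equations and $v_2\approx0$ give $I_1\approx I_1'$ and $I_2\approx I_2'$. Moreover, $1/(2n)\le I_1+I_2\le1$.

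The ratio $I_1/(I_1+I_2)$ is the mean of the density proportional to $e^{\theta s}$ on $[0,1]$. Its derivative in $\theta$ is the variance, which is at least $e^{-|\theta|}/12$. Since $|\theta|,|\theta'|\le16n^2$, we obtain $\theta\approx\theta'$. The formula for $I_1+I_2$ now gives $\ell\approx\ell'$. For small enough $\delta=2^{-\mathrm{poly}(n,L)}$, this contradicts $|\ell-\ell'|\ge1$. ∎

## 5 Certifying the heights with Smale's $\alpha$-theory

We return to arbitrary fixed $d$. For a square analytic system $F$ and a point $g$ at which $DF(g)$ is invertible, put
$$\beta=\|DF(g)^{-1}F(g)\|,\qquad\gamma=\sup_{k\ge2}\Bigl\|\frac{DF(g)^{-1}D^kF(g)}{k!}\Bigr\|^{1/(k-1)},\qquad\alpha=\beta\gamma.$$
If $\alpha<(13-3\sqrt{17})/4\approx0.1577$, then Newton's method started at $g$ converges quadratically to a zero of $F$; see [3] and [10, Theorem 4.4]. Such a point is called *$\alpha$-certified*.

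In [10], the test is applied after clearing denominators, and a six-point example takes 109 binary digits. Question 4.10 there asks how the complexity of the subdivision affects certification. We keep the integral form of the score equations. Let $F$ be the gradient of $\int_Pe^g-w\cdot g$ on $V_{\Delta(w)}$, in coordinates orthonormal for the Euclidean norm of $\mathbb R^n$. For this system, the number of cells enters the sufficient precision only through its logarithm.

**Theorem 5.1.** *Fix $d$, and suppose $\Delta=\Delta(w)$ has $\nu$ cells. With $D$ as in Lemma 2.6, put*
$$\mu=\frac{\omega}{3n\nu(4+4D)^{d+2}}.$$
*Every $g\in V_\Delta$ with $\|g-y(w)\|_\infty\le\mu^2/400$ is $\alpha$-certified for $F$, and its Newton iterates converge to $y(w)$. Thus $O(\log(n/\omega))$ digits after the binary point suffice, independently of $X$. Given $\Delta$, a rational such $g$ can be computed in time polynomial in $n$, $L$ and $\log(1/\omega)$.*

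*Proof.* Write $h=h_w$. We first show that
$$\int_Pu^2e^h\ge\mu\|u\|_2^2\qquad\text{for all }u\in V_\Delta.\tag{5.1}$$
Choose $i$ with $|u_i|=\|u\|_\infty$. Raising $y_i(w)$ by a small $s>0$ raises the tent function by at most $s$, and only on the cells containing $x_i$. By optimality these cells have total mass at least $w_i$. So one of them, $\tau$, satisfies $\int_\tau e^h\ge\omega/\nu$.

Shrink $\tau$ by the factor $r=1/(1+D)$ towards a maximizer of $h|_\tau$, and call the result $\tau'$. Then $h\ge\max_\tau h-1$ on $\tau'$. Since $u$ is affine on $\tau$, we also have $\max_{\tau'}|u|\ge r\|u\|_\infty/2$. Shrink $\tau'$ by the factor $1/4$ towards a maximizer of $|u|$ on $\tau'$. On this last set $|u|\ge r\|u\|_\infty/4$. Integrating over it gives
$$\int_Pu^2e^h\ge e^{-1}\Bigl(\frac r4\Bigr)^{d+2}\frac\omega\nu\,\|u\|_\infty^2,$$
which implies (5.1).

Now suppose $\|g-h\|_\infty\le1$. By (5.1), $\|DF(g)^{-1}\|\le e/\mu$. The multilinear form associated with $D^kF(g)$ is $\int_Pu_0\cdots u_ke^g$, so $\|D^kF(g)\|\le e$. Since $F(h)=0$, we also have $\|F(g)\|\le e\|g-h\|_\infty$. Therefore
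$$\gamma\le\frac{e^2}\mu,\qquad\alpha\le\frac{e^4}{\mu^2}\,\|g-h\|_\infty.$$
Under the hypothesis, $\alpha\le e^4/400<0.14$. The Newton iterates are real, and $h$ is the only real zero of $F$ by strict convexity. The digit bound follows from $\nu\le n^{d+1}$.

Finally, at $g=h+u$ the function $\int_Pe^g-w\cdot g$ exceeds its minimum by $\int_Pe^h(e^u-1-u)$. If $\|u\|_\infty=s\le1$, this excess is at least $\mu s^2/6$ by (5.1), and it increases along rays from $h$. It therefore suffices to minimize over $V_\Delta\cap Q$ to polynomially many digits, with $Q$ the box from Lemma 2.7. The ellipsoid method does this as in that lemma. ∎

If Algorithm 1 stops in round $N$, then $\omega\ge2^{-N}$. The time bounds of Theorems 3.5, 4.1, 4.2 and 4.3 therefore hold for computing the subdivision and the certified heights together.

We return to Example 1.1. Algorithm 1 determines its number of pieces provided the uniform weights are stable for that configuration. We have not carried out this computation. In dimensions above one, the following analogue of Theorem 4.3 remains open.

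**Conjecture 5.2.** For $d\ge2$, the uniform weight vector is stable for Lebesgue almost every configuration of $n\ge d+1$ points in $\mathbb R^d$.

## References

[1] B. Axelrod, I. Diakonikolas, A. Sidiropoulos, A. Stewart and G. Valiant. A polynomial time algorithm for log-concave maximum likelihood via locally exponential families. *NeurIPS*, 2019. arXiv:1907.08306.

[2] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35, 2006.

[3] L. Blum, F. Cucker, M. Shub and S. Smale. *Complexity and Real Computation*. Springer, 1998.

[4] J. Bolte, A. Daniilidis and A. S. Lewis. Generic identifiability and second-order sufficiency in tame convex optimization. arXiv:0901.3117, 2009.

[5] W. Chen, R. Mazumder and R. J. Samworth. A new computational framework for log-concave density estimation. *Math. Program. Comput.* 16, 2024.

[6] M. Cule, R. Samworth and M. Stewart. Maximum likelihood estimation of a multi-dimensional log-concave density. *J. R. Stat. Soc. Ser. B* 72, 2010.

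[7] D. Drusvyatskiy and A. S. Lewis. Generic nondegeneracy in convex optimization. *Proc. Amer. Math. Soc.* 139, 2011.

[8] L. Dümbgen, A. Hüsler and K. Rufibach. Active set and EM algorithms for log-concave densities based on complete and censored data. arXiv:0707.4643, 2007.

[9] F. R. Gantmacher and M. G. Krein. *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*. AMS Chelsea, 2002.

[10] A. Grosdos, A. Heaton, K. Kubjas, O. Kuznetsova, G. Scholten and M.-S. Sorea. Exact solutions in log-concave maximum likelihood estimation. arXiv:2003.04840, 2020.

[11] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[12] P. Gupta and S. Mukherjee. Certified algorithms for Gaussian location mixture NPMLEs via discretized gradient flows. arXiv:2611.19882, 2026.

[13] A. Macintyre and A. J. Wilkie. On the decidability of the real exponential field. In *Kreiseliana*, A K Peters, 1996.

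[14] Y. Polyanskiy and M. Sellke. Nonparametric MLE for Gaussian location mixtures: certified computation and generic behavior. Preprint, 2025.

[15] E. Robeva, B. Sturmfels and C. Uhler. Geometry of log-concave density estimation. *Discrete Comput. Geom.* 61, 2019. arXiv:1704.01910.

[16] D. A. Spielman and S.-H. Teng. Smoothed analysis of interior-point algorithms: termination. arXiv:cs/0301019, 2003.
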